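\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\F{\mathbb{F}}\def\C{\mathbb{C}}
\def\wt{\widetilde}\def\T{\mathsf{T}}\def\one{\mathbf{1}}
\def\lmin{\lambda_{\min}}\def\lmax{\lambda_{\max}}
\allowdisplaybreaks
\begin{document}

\title{Asynchronous Diffusion over Arbitrary Topologies: The Exact Stability Threshold and the Effect of Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion networks with random step-sizes are known to be mean-square stable on every topology under a condition on two step-size moments. We determine which step-size distributions prevent divergence on every topology. For independent step-sizes, and for given bounds on curvature and gradient noise, the worst almost-sure growth rate over all networks equals $\log\Gamma$ for an explicit constant $\Gamma$. For noise-free scalar costs with curvature $\lambda$, this constant is the first absolute moment $\E|1-\mu\lambda|$. In particular, identical agents that converge in isolation, and also under full averaging, can diverge when they gossip. We then find the worst rate for scalar networks of a given size $N$. When $1-\mu\lambda$ takes both signs, it is $\log\Gamma-(\pi^2\tau^2+o(1))/(2\log^2N)$, where $\tau^2$ is an explicit variance. The Brunet--Derrida correction, known for particular particle systems, therefore appears here as a sharp bound over all topologies, whether fixed, time-varying, or random.
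\end{abstract}

\section{Introduction}
An attractive feature of diffusion strategies is that their stability can be certified without knowing the topology \cite{Chen,Tu}. Zhao and Sayed \cite{Zhao} extended this property to asynchronous networks, in which the step-sizes and the combination matrices are random. Their sufficient condition involves the ratio $\E\mu^2/\E\mu$. They noted that it tolerates occasional large steps, and suggested that step-sizes spread over an interval are more robust than on-off step-sizes. Later studies give sufficient conditions for changing topologies, local updates, and partial participation \cite{Koloskova,Rizk}.

Such conditions do not tell us when the iterates actually diverge. Random step-sizes can even accelerate a single agent in the almost-sure sense \cite{Altschuler}. A network can also have a steady state with infinite variance. This was shown for a consensus-type algorithm in \cite{Gurbuzbalaban}, which assumes a negative Lyapunov exponent and estimates it through matrix norms. Mean-square arguments say nothing about this regime. We therefore ask:
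\begin{enumerate}
\item If every agent converges almost surely on its own, does the diffusion network converge as well?
\item Exactly which step-size distributions are safe on every topology?
\item How much harm can the worst topology on $N$ agents cause?
\end{enumerate}
The first answer is negative (Proposition~\ref{prop:gossip}). Theorems~\ref{thm:suff} and~\ref{thm:nec} answer the second question, and Theorem~\ref{thm:size} answers the third for scalar recursions.

The closest mathematical work concerns directed polymers, since the error of a scalar network is a partition function with signed weights. Cook and Derrida \cite{Cook} related such polymers to Lyapunov exponents of sparse random matrices. Derrida, Evans, and Speer \cite{DES} proved the phase diagram on a tree when amplitude and phase are independent. Positive weights on the complete graph are treated in \cite{Comets}. Finite-size corrections of order $1/\log^2N$ were predicted by Brunet and Derrida \cite{BD}, and proved for branching with selection in \cite{BG} and for noisy fronts in \cite{MMQ}. Our lower bounds borrow two ideas from this literature: operating at the freezing point of the tree model, and using the sine profile of \cite{BD}. Each of these works studies a prescribed interaction. Here the interaction is the variable to be optimized, so an upper bound must cover topologies with no mixing, symmetry, or tree structure. To our knowledge, this extremal problem and the comparison inequality that solves it (Lemma~\ref{lem:compare}) are new.

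\emph{Notation}: The symbols $(\cdot)^\T$, $(\cdot)^*$, and $\|\cdot\|$ stand for transpose, conjugate transpose, and Euclidean or spectral norm. We write $\jmath=\sqrt{-1}$ and $\one$ for the all-ones vector. Logarithms are natural. Constants $C$ may change from line to line, but never depend on the network size, the topology, or time.

\section{Preliminaries}
Starting from deterministic vectors $w_{k,0}\in\C^M$, the agents $k=1,\dots,N$ run the strategy of \cite{Zhao}:
\begin{equation}\label{eq:atc}
\psi_{k,i}=w_{k,i-1}-\mu_k(i)\big[\nabla_{w^*}J_k(w_{k,i-1})+v_{k,i}\big],\qquad
w_{k,i}=\sum_l a_{lk}(i)\,\psi_{l,i}.
\end{equation}
Each $A_i=[a_{lk}(i)]$ is nonnegative with $A_i^\T\one=\one$.

\begin{assumption}[Costs]\label{as:cost}
The costs $J_k$ are twice continuously differentiable and have a common minimizer $w^o$. The eigenvalues of their complex Hessians lie in $[\lmin,\lmax]$, where $\lmin>0$.
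\end{assumption}

In this normalization, $w^*Hw$ has gradient $Hw$, and its Hessian eigenvalues are those of $H$. We put $\wt w_{k,i}=w^o-w_{k,i}$ and $\wt\psi_{k,i}=w^o-\psi_{k,i}$. The sequence $\{A_i\}$ may be deterministic or random. Let $\F_{i-1}$ be generated by this entire sequence, together with the step-sizes and noises before time $i$.

\begin{assumption}[Step-sizes and noise]\label{as:step}
The step-sizes at time $i$ are independent copies of a bounded variable $\mu\ge0$ with mean $\bar\mu>0$. They are independent of $\F_{i-1}$ and the noises at time $i$, taken jointly. Moreover,
\[
\E[v_{k,i}|\F_{i-1}]=0,\qquad \E[\|v_{k,i}\|^2|\F_{i-1}]\le\alpha\|\wt w_{k,i-1}\|^2+\sigma_v^2 .
\]
\end{assumption}

We fix $\lmin$, $\lmax$, $\alpha$, and the law of $\mu$. A network of any size and dimension that satisfies both assumptions is called \emph{admissible}. Its growth rate is
\[
\gamma\triangleq\limsup_{i\to\infty}\frac1i\log\max_k\|\wt w_{k,i}\| .
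\]

\section{Main Results}
The quantity that decides stability is
\begin{equation}\label{eq:Gamma}
\boxed{\ \Gamma\triangleq\max_{0\le\theta\le1}\E\,\chi(\mu,\theta),\qquad
\chi(\mu,\theta)\triangleq\sqrt{\theta(1-\mu\lmin)^2+(1-\theta)(1-\mu\lmax)^2+\alpha\mu^2}\ }
\end{equation}
If $\Gamma<1$, every admissible network has bounded expected error. If $\Gamma>1$ then, apart from a degenerate case, some admissible network diverges exponentially with probability one.

The mechanism is easiest to see when each adaptation step multiplies a scalar error by $b=1-\mu\lambda$. An isolated agent has rate $\E\log|b|$, because its rare large excursions die out. Full averaging over many agents gives a rate near $\log|\E b|$, because opposite signs cancel. At an intermediate level of communication, a large error spreads before it dies out. It mostly meets much smaller errors, so little cancels, and the rate approaches $\log\E|b|$.

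In a finite network, errors below $1/N$ of the largest one are lost in the bulk. Their logarithms are thus confined to a window of width about $\log N$. Theorem~\ref{thm:size} gives the cost of this confinement and shows that no topology avoids it.

\section{Stability over All Topologies}
\subsection{The Exact Condition}
\begin{theorem}[Sufficiency]\label{thm:suff}
Every admissible network satisfies
\begin{equation}\label{eq:first}
\max_k\E\|\wt w_{k,i}\|\le\Gamma^i\max_k\|\wt w_{k,0}\|+\bar\mu\sigma_v\sum_{t=0}^{i-1}\Gamma^t .
\end{equation}
If $\sigma_v=0$, then $\gamma\le\log\Gamma$ almost surely.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:suff}.\end{IEEEproof}

The proof is short and ignores all cancellation among agents. Nevertheless, its rate cannot be improved, even almost surely.

\begin{theorem}[Necessity]\label{thm:nec}
Suppose that $\lmin<\lmax$, or that $\lmin=\lmax=\lambda$ and $\E|1-\mu\lambda|^{-p_0}<\infty$ for some $p_0>0$. For every $\eta>0$ there is an admissible network with $\sigma_v=0$ such that
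\[
\liminf_{i\to\infty}\frac1i\log\max_k\|\wt w_{k,i}\|\ge\log\Gamma-\eta\quad\text{almost surely}
\]
whenever no agent starts at $w^o$. Its costs are quadratic, and its matrices $A_i$ are i.i.d.\ with positive diagonal and complete mean graph.
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:tools} and~\ref{app:nec}.\end{IEEEproof}

Some condition is needed when $\lmin=\lmax=\lambda$. If there is no noise and $\mu$ has an atom at $1/\lambda$, then all agents eventually land on $w^o$ at the same instant.

\begin{corollary}[Dispersion and conditioning]\label{cor}
(a) Among laws on $[0,\mu_o]$ with a given mean, the constant step-size minimizes $\Gamma$, and the on-off law on $\{0,\mu_o\}$ maximizes it.

(b) Let $\alpha=0$. If $\E\mu^2/\E\mu<2/\lmax$, then $\Gamma<1$ for every $\lmin$. If $\E\mu^2/\E\mu>2/\lmax$, then $\Gamma>1$ for all sufficiently small $\lmin$.
\end{corollary}
\begin{IEEEproof}
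The function $\chi(\cdot,\theta)$ is the norm of an affine map, hence convex, which gives (a). Jensen's inequality gives
\begin{equation}\label{eq:ms}
\Gamma^2\le\max_{\lambda\in\{\lmin,\lmax\}}\big[1-2\bar\mu\lambda+(\lambda^2+\alpha)\E\mu^2\big],
\end{equation}
and hence the first claim in (b). At $\lmin=0$ we have
$\E\chi(\mu,1-t)=1+\frac t2(\lmax^2\E\mu^2-2\lmax\bar\mu)+O(t^2)$.
The second claim follows by continuity in $\lmin$.
\end{IEEEproof}

Part (a) confirms, for the exact threshold, the suggestion of \cite{Zhao} about on-off step-sizes. It also shows that the acceleration in \cite{Altschuler} cannot hold uniformly over networks with independent step-sizes. By part (b), the moment ratio of \cite{Zhao} decides even almost-sure stability in the ill-conditioned limit.

\subsection{The Bernoulli and Beta Models}
If $\mu=\mu_o$ with probability $q$ and $\mu=0$ otherwise, then
\[
\Gamma=1-q+q\max_{\lambda\in\{\lmin,\lmax\}}\sqrt{(1-\mu_o\lambda)^2+\alpha\mu_o^2}.
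\]
Thus $\Gamma<1$ exactly when the mean-square factor in \eqref{eq:ms} is below one.

The two conditions differ for the Beta model. Let $\mu$ be uniform on $[0,\mu_o]$, let $\lmin=\lmax=\lambda$ and $\alpha=0$, and put $x=\mu_o\lambda$. Then $b=1-\mu\lambda$ is uniform on $[1-x,1]$, and integration gives the following ranges.
\begin{center}
\begin{tabular}{lll}
\hline
Property&Condition&Range\\\hline
Mean-square stability on every topology&$\E b^2<1$&$x<3$\\
Almost-sure stability on every topology&$\E|b|<1$&$x<2+\sqrt2$\\
Almost-sure stability in isolation&$\E\log|b|<0$&$x<4.59\ldots$\\\hline
\end{tabular}
\end{center}
Ordinary gossip is enough to expose the gap between the last two rows.

\begin{proposition}[Instability caused by gossip]\label{prop:gossip}
In this example let $M=1$, $\sigma_v=0$, and $x=3.6$, and suppose that no agent starts at $w^o$.
\begin{enumerate}
\item Without communication, $\gamma<-0.3$ almost surely.
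\item With $A_i=\one\one^\T/N$ and $N\ge4$, the errors vanish exponentially in mean square.
\item Suppose that at each time every agent, independently with probability $0.6$, mixes its value with that of one uniformly chosen agent, using a weight uniform on $[0,1]$. Then $\gamma>0.03$ almost surely for all large $N$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:nec}.\end{IEEEproof}

\section{The Effect of Network Size}
Consider the scalar error recursion
\begin{equation}\label{eq:scalar}
\wt w_i=A_i^\T D_i\wt w_{i-1},\qquad D_i=\mathrm{diag}\{b_1(i),\dots,b_N(i)\},
\end{equation}
where the $b_k(i)$ are independent copies of a real or complex variable $b$, and are independent of $\{A_i\}$. This covers $b=1-\mu\lambda$, as well as scalar LMS with $b=1-\mu|u|^2$. Let $\Lambda_N$ be the least number such that $\gamma\le\Lambda_N$ almost surely for every initial vector and every sequence $\{A_i\}$ on $N$ agents. Define
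\[
\tau^2\triangleq\frac{\E[|b|\log^2|b|]}{\E|b|}-\left(\frac{\E[|b|\log|b|]}{\E|b|}\right)^2 .
\]

\begin{theorem}[The worst topology of a given size]\label{thm:size}
Let $b$ be bounded, with $\E|b|^{-p_0}<\infty$ for some $p_0>0$.

(a) If $|\E b|<\E|b|$, then as $N\to\infty$,
\begin{equation}\label{eq:BD}
\boxed{\ \Lambda_N=\log\E|b|-\frac{\pi^2\tau^2+o(1)}{2\log^2N}\ }
\end{equation}
A constant deterministic matrix $A$ attains this expansion.

(b) If $|\E b|=\E|b|$, then full averaging is a worst topology, and
\[
\Lambda_N=\E\log\Big|\frac1N\sum_kb_k(1)\Big|=\log\E|b|-O(1/N).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:size}.\end{IEEEproof}

The main difficulty is the upper bound in (a). A topology may split an error among many agents and later collect the pieces, and part (b) shows that for positive multipliers this removes the logarithmic correction. When signs are present, the pieces are correlated in a way that depends on the topology. We avoid computing these correlations by controlling all linear combinations of the errors at once. Lemma~\ref{lem:compare} permits the $N$ independent multipliers in such a combination to be replaced by one common multiplier, provided the coefficients are randomly thinned. The problem then becomes one-dimensional.

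\section{Conclusion}
The threshold for stability of asynchronous diffusion over all topologies is $\Gamma=1$. In general it differs from both the mean-square threshold and the threshold for an isolated agent. For scalar networks with multipliers of both signs, \eqref{eq:BD} gives the worst growth rate at each large size. We have not classified the boundary $\Gamma=1$ under additive noise, nor found the finite-size correction for general vector costs.

\appendices
\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}
Condition on $\{A_i\}$. Let $\underline x$ denote $x$ stacked on its complex conjugate. As in \cite[Sec.~V]{Zhao}, the mean-value theorem gives
\[
\underline{\wt\psi}_{k,i}=(I-\mu_k(i)H)\,\underline{\wt w}_{k,i-1}+\mu_k(i)\,\underline v_{k,i},
\]
where $H$ is Hermitian and $\F_{i-1}$-measurable, with spectrum in $[\lmin,\lmax]$. If $\lambda=t\lmin+(1-t)\lmax$, convexity gives $(1-\mu\lambda)^2\le t(1-\mu\lmin)^2+(1-t)(1-\mu\lmax)^2$ for all $\mu$. Expanding $\underline{\wt w}_{k,i-1}$ in eigenvectors of $H$, we obtain an $\F_{i-1}$-measurable $\theta\in[0,1]$ with
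\[
\E\big[\|\wt\psi_{k,i}\|^2\,\big|\,\F_{i-1},\mu_k(i)\big]\le\chi(\mu_k(i),\theta)^2\|\wt w_{k,i-1}\|^2+\mu_k(i)^2\sigma_v^2 .
\]
Take square roots before averaging over $\mu_k(i)$, which is independent of $\F_{i-1}$. This yields $\E\|\wt\psi_{k,i}\|\le\Gamma\,\E\|\wt w_{k,i-1}\|+\bar\mu\sigma_v$. Since $\E\|\wt w_{k,i}\|\le\max_l\E\|\wt\psi_{l,i}\|$, we get \eqref{eq:first}. The last claim follows from Markov's inequality and the Borel--Cantelli lemma.

\section{Tools for the Lower Bounds}\label{app:tools}
For large $\ell$, let $\omega=\pi/\ell$. Let $g_0(u)=\sin\omega u$ on $[0,\ell]$ and $g_0=0$ elsewhere. Define
\begin{equation}\label{eq:phi}
\phi(t)=\frac t{Z_\ell}\,(g_0*e^{-|\cdot|})(\log t)=\frac1{Z_\ell}\int_0^\ell\min\{t^2e^{-u},e^u\}\sin(\omega u)\,du,
\end{equation}
where $Z_\ell=\int_0^\ell e^{-u}\sin(\omega u)\,du$. Then $\phi$ is nondecreasing and $\phi(t)/t^2$ is nonincreasing. Also $\phi(t)=t^2$ for $t\le1$, and $\phi(t)=e^\ell$ for $t\ge e^\ell$. Consequently $\sqrt\phi$ is 1-Lipschitz, and $\phi(at)\le a^2\phi(t)$ for $a\ge1$.

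For a finite measure $\nu$ with bounded support in $[0,\infty)$, put $G_\nu=\int r\,d\nu$, assumed positive. Let $h_\nu$ and $\tau_\nu^2$ be the mean and variance of $\log r$ under $r\,d\nu/G_\nu$.

\begin{lemma}[Test function]\label{lem:sub}
For fixed $\nu$ and large $\ell$, there are $c,\kappa>0$ such that
\begin{equation}\label{eq:sub}
\int\phi(rt/c)\,\nu(dr)\ge\kappa\,\phi(t)\quad\text{for all }t\ge0.
\end{equation}
As $\ell\to\infty$, they satisfy $\log c\to h_\nu$ and $\log(c\kappa)=\log G_\nu-(\pi^2\tau_\nu^2+o(1))/(2\ell^2)$.
\end{lemma}
\begin{IEEEproof}
Let $I=\int_{r\ge e^{-\ell/2}}r^{1+\jmath\omega}d\nu$. The omitted part is $O(e^{-\ell/2})$, so expanding the characteristic function gives
\[
\log I=\log G_\nu+\jmath\omega h_\nu-\omega^2\tau_\nu^2/2+o(\omega^2).
\]
Set $\log c=(\arg I)/\omega$ and $\kappa=|I|/c$. These have the stated asymptotics. For large $\ell$, we have $|\log(r/c)|\le\ell$ on the range of integration. Since $g_0(u)\ge\sin\omega u$ on $[-\ell,2\ell]$, for $u\in[0,\ell]$ we get
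\[
\int\frac rc\,g_0\Big(u+\log\frac rc\Big)d\nu\ge\frac1c\,\mathrm{Im}\big(e^{\jmath\omega u}c^{-\jmath\omega}I\big)=\kappa g_0(u).
\]
For other $u$, the left side is at least $0=\kappa g_0(u)$. Convolving with $e^{-|\cdot|}$ proves \eqref{eq:sub}.
\end{IEEEproof}

\begin{lemma}[Rare large errors do not cancel]\label{lem:mix}
Let $Y,Y_1,\dots,Y_K$ be i.i.d.\ vectors with $\E\phi(\|Y\|)\le\delta\le1$, and let $a_j\in[0,C_0]$. Then
\[
\E\phi\Big(\Big\|\sum_ja_jY_j\Big\|\Big)\ge\sum_j\E\phi(a_j\|Y\|)-C\delta^{3/2},
\]
where $C$ depends only on $K$ and $C_0$.
\end{lemma}
\begin{IEEEproof}
Rescaling $Y$ changes $\delta$ by a bounded factor, so assume $C_0=1$. Call a vector large if its norm exceeds $1/K$, and small otherwise. The probability $p$ that $Y$ is large is at most $K^2\delta$.

When all $Y_j$ are small, $\phi$ acts as the square. The cross terms have nonnegative expectation on this event, being nonnegative multiples of $\|\E[Y;\text{small}]\|^2$. The event therefore contributes at least $(1-p)^{K-1}\sum_j\E[\phi(a_j\|Y\|);\text{small}]$.

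When only $Y_j$ is large, let $V$ be the sum of the other terms. The Lipschitz property gives
\[
\phi(\|a_jY_j+V\|)\ge\phi(a_j\|Y_j\|)-2\sqrt{\phi(\|Y_j\|)}\,\|V\| .
\]
By Cauchy--Schwarz, $\E[\sqrt{\phi(\|Y\|)};\text{large}]\le K\delta$ and $\E[\|Y\|;\text{small}]\le\sqrt\delta$. Adding all these events gives the lower bound $(1-p)^{K-1}\sum_j\E\phi(a_j\|Y\|)-2K^3\delta^{3/2}$, which suffices.
\end{IEEEproof}

We now consider a list $z=(z_1,\dots,z_n)$ of nonzero vectors, with $n$ large, and set
\[
L=\log n,\qquad\delta=L^{-10},\qquad e^\ell=nL^{-30},\qquad\Phi(z)=\frac1n\sum_k\phi(\|z_k\|).
\]
A \emph{round} replaces $z$ by
\begin{equation}\label{eq:round}
z_k^+=B_k\big(u_kz_k+(1-u_k)X_k\big).
\end{equation}
Here $X_k$ is the average of $K_k$ entries of $z$, drawn uniformly with replacement, and the $K_k$ are copies of an integer variable $K\in[1,C]$. All draws, weights $u_k$, and matrices $B_k$ are independent. We assume that, for a fixed bounded variable $\rho\ge0$, all unit vectors $x$, and all $t\ge0$,
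\begin{equation}\label{eq:B}
\|B_k\|\le C,\qquad\E\|B_k^{-1}\|^{p_0}\le C,\qquad\frac1n\sum_k\P(\|B_kx\|>t)\ge\P(\rho>t).
\end{equation}
Two kinds of round are used, each with an associated measure $\nu$.
\begin{itemize}
\item \emph{Polling}: $u_k$ is uniform on $[0,n^{-3}]$. Here $\int F\,d\nu=\E[KF(\rho/K)]$, with $K$ independent of $\rho$.
\item \emph{Gossip}: the $B_k$ are copies of a scalar $b$, and $K=1$. The weight $u_k$ is uniform on $[0,1]$ with probability $p$, and equals one otherwise. Here $\int F\,d\nu=\E[F(u_1|b|)+F((1-u_1)|b|)]$.
\end{itemize}

\begin{lemma}[One round]\label{lem:round}
(a) The variable $\zeta=\max_k\log^+(\|z_k\|/\|z_k^+\|)$ satisfies $\E\zeta^2\le CL^2$.

(b) If $\Phi(z)\in[\delta/2,\delta]$ and \eqref{eq:sub} holds with $c,\kappa\in[1/C,C]$, then
\[
\P\big(\Phi(z^+/c)<(1-L^{-3})\kappa\,\Phi(z)\big)\le CL^{-14}.
\]
\end{lemma}
\begin{IEEEproof}
(a) For any vectors $y\ne0$ and $X$,
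\begin{equation}\label{eq:anti}
\mathrm{Leb}\{u\in[0,1]:\|uy+(1-u)X\|\le t\|y\|\}\le4t .
\end{equation}
Indeed, for $t<1/2$ the set is empty if $\|y-X\|\le\|y\|/2$. Otherwise its diameter is at most $2t\|y\|/\|y-X\|\le4t$. Together with \eqref{eq:B}, this gives $\P(\zeta>x)\le n(4n^3e^{-x/2}+Ce^{-p_0x/2})$ for $x>0$. Integration proves (a).

(b) Let $\bar\Phi=\E\Phi(z^+/c)$ and let $Y$ be a uniform entry of $z$. We claim that
\begin{equation}\label{eq:mean}
\bar\Phi\ge\E\int\phi(r\|Y\|/c)\,\nu(dr)-C\delta^{3/2}.
\end{equation}
For gossip, a uniform choice of $k$ makes $z_k$ and $X_k$ independent copies of $Y$. Lemma~\ref{lem:mix} then applies, conditionally on the multiplier and the weight.

For polling, at most $n\delta e^{-\ell}=L^{20}$ indices have $\|z_k\|\ge e^\ell$. All others have $u_k\|z_k\|\le n^{-2}$, so
\[
\sqrt{\phi(\|z_k^+\|/c)}\ge(1-n^{-3})\sqrt{\phi(\|B_kX_k\|/c)}-Cn^{-2}.
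\]
As $\phi\le n$, these indices satisfy $\phi(\|z_k^+\|/c)\ge\phi(\|B_kX_k\|/c)-Cn^{-3/2}$. For every index, $\E\phi(\|B_kX_k\|/c)\le C\delta$, since $\|X_k\|$ is at most the largest sampled norm. Thus \eqref{eq:B} gives $\bar\Phi\ge\E\phi(\rho\|X_1\|/c)-CL^{20}/n$. Lemma~\ref{lem:mix}, applied given $\rho$ and $K_1$, proves \eqref{eq:mean}.

By \eqref{eq:sub} and \eqref{eq:mean}, $\bar\Phi\ge(1-CL^{-5})\kappa\Phi(z)$. The $z_k^+$ are independent and $\phi\le e^\ell$, so $\Phi(z^+/c)$ has variance at most $L^{-30}\bar\Phi$. The event in (b) requires a deviation of at least $L^{-3}\bar\Phi/2$. Chebyshev's inequality bounds its probability by $4L^{-24}/\bar\Phi\le CL^{-14}$.
\end{IEEEproof}

\begin{lemma}[Repeated rounds]\label{lem:growth}
Suppose that $\nu$ does not depend on $n$ and that $h_\nu<\log G_\nu$. Let $z_i$ be obtained from $z$ by $i$ independent rounds. Then, almost surely,
$\liminf_i i^{-1}\log\max_k\|z_{k,i}\|\ge h_\nu-o(1)$, where $o(1)$ is deterministic and vanishes as $n\to\infty$.
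\end{lemma}
\begin{IEEEproof}
Take $c,\kappa$ from Lemma~\ref{lem:sub}. Since $\kappa\to G_\nu e^{-h_\nu}>1$, we have $(1-L^{-3})\kappa\ge1$ for large $n$. All entries remain nonzero by Lemma~\ref{lem:round}(a). Let $s_i$ be the largest $s$ with $\Phi(z_i/s)\ge\delta$. Equality holds at $s_i$, and $\max_k\|z_{k,i}\|\ge\sqrt\delta\,s_i$.

Monotonicity of $\phi$ gives $s_{i+1}\ge e^{-\zeta}s_i$. Lemma~\ref{lem:round}(b) gives $s_{i+1}\ge cs_i$ outside an event $F$ of conditional probability at most $CL^{-14}$. Hence
\[
\log(s_{i+1}/s_i)\ge\log c-1_F\,(\zeta+|\log c|).
\]
The right side has conditional mean at least $\log c-CL^{-6}$, and its conditional second moment is bounded in $i$. The strong law for martingale differences completes the proof.
\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:nec} and Proposition \ref{prop:gossip}}\label{app:nec}
\subsection{Theorem \ref{thm:nec}}
Let $\theta$ attain the maximum in \eqref{eq:Gamma}, and fix a small $\epsilon>0$. Choose $\lambda',\lambda''\in[\lmin,\lmax]$, within $\epsilon$ of $\lmin$ and $\lmax$ respectively, at which $\E|1-\mu\lambda|^{-p_0}<\infty$. If $\lmin=\lmax$, this is the hypothesis. Otherwise almost every $\lambda$ works with $p_0=1/2$, by Fubini's theorem, because $\int_{\lmin}^{\lmax}|1-\mu\lambda|^{-1/2}d\lambda$ is bounded in $\mu$.

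Take $M\ge3/\epsilon^3$, and let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor\theta M\rfloor$ in $\C^M$. For a unit vector $x$, the variable $x^*\Pi x$ is Beta distributed or constant. Its mean is $\lfloor\theta M\rfloor/M$ and its variance is at most $1/(4M)$. Thus $\E(x^*\Pi x-\theta)^2\le2/M$. Apply the law of large numbers to the finitely many coefficients of this polynomial in $x$ and $x^*$. We obtain fixed projections $\Pi_1,\dots,\Pi_Q$ with
\[
\frac1Q\sum_q(x^*\Pi_qx-\theta)^2\le\frac3M\quad\text{for every unit vector }x .
\]
For each such $x$, therefore, $|x^*\Pi_qx-\theta|\le\epsilon$ for all but a fraction $\epsilon$ of the indices $q$.

Divide $N=n$ agents equally among $Q$ types. An agent of type $q$ has cost $(w-w^o)^*H_q(w-w^o)$, where $H_q=\lambda'\Pi_q+\lambda''(I-\Pi_q)$. Its noise is $v_{k,i}=\pm\jmath\sqrt\alpha\,\wt w_{k,i-1}$, with an independent fair sign. Adaptation then multiplies its error by $B_k=I-\mu H_q\pm\jmath\sqrt\alpha\,\mu I$. For unit $x$,
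\[
\|B_kx\|=\chi'(\mu,x^*\Pi_qx),
\]
where $\chi'$ is defined as $\chi$ with $\lambda',\lambda''$ in place of $\lmin,\lmax$. Let $\rho$ be the minimum of $\chi'(\mu,\theta')$ over $\theta'\in[0,1]$ with $|\theta'-\theta|\le\epsilon$, multiplied by an independent Bernoulli variable of mean $1-\epsilon$. Then \eqref{eq:B} holds. By bounded convergence, $\log\E\rho\ge\log\Gamma-\eta/3$ for small $\epsilon$.

Jensen's inequality gives $h\triangleq\E[\rho\log\rho]/\E\rho\ge\log\E\rho$. We can therefore choose a bounded integer variable $K\ge1$ with $\E\log K=h-\log\E\rho+\eta/3$. Let the combination step use the polling weights in \eqref{eq:round}, drawn afresh at each time. These matrices have the stated properties, and $\wt\psi_i\mapsto\wt\psi_{i+1}$ is a polling round with
\[
G_\nu=\E\rho,\qquad h_\nu=h-\E\log K=\log\E\rho-\eta/3 .
\]
All entries of $\wt\psi_1$ are nonzero almost surely, and $\|\wt\psi_{k,i+1}\|\le C\|\wt w_{k,i}\|$. Lemma~\ref{lem:growth} proves the theorem for large $n$.

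\subsection{Proposition \ref{prop:gossip}}
Here $b$ is uniform on $[-2.6,1]$. The first claim follows from $\E\log|b|=(2.6\log2.6-3.6)/3.6=-0.309\ldots$. The second follows from $\E(N^{-1}\sum_kb_k)^2=0.64+1.08/N$. For the third, the gossip round with $p=0.6$ has
\[
\log G_\nu=\log\frac{3.88}{3.6}=0.074\ldots,\qquad
h_\nu=\frac{6.76\,(\frac12\log2.6-\frac14)-\frac14}{3.88}-\frac p2=0.032\ldots,
\]
so Lemma~\ref{lem:growth} applies.

\section{Proof of Theorem \ref{thm:size}}\label{app:size}
By scaling, assume $\E|b|=1$, and let $|b|\le b_{\max}$. In the first three subsections, $|\E b|<1$.

\subsection{A Comparison Inequality}
Let $b_j$ be independent copies of $b$. Let $\xi_j$ be independent Bernoulli variables of mean $1/m$, and put $\Delta(y)=m\E|\sum_jy_j\xi_j|$ for a finite complex list $y$. Order the list so that $|y_1|\ge|y_2|\ge\cdots$. Let $y'$ omit the first entry, and let $y''$ omit the first two. Write
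\[
\Delta'=\Delta(y'),\qquad q=\|y'\|,\qquad Y=\sum_{j\ge2}y_j\xi_j,\qquad V=\sum_{j\ge2}y_jb_j .
\]
Conditioning on $\xi_1$ gives
\begin{equation}\label{eq:Delta}
\Delta(y)=\E|y_1+Y|+(m-1)\E|Y|\ge|y_1|+(1-2/m)\Delta' .
\end{equation}

\begin{lemma}[Thinning]\label{lem:thin}
There is an integer $m\ge4$, depending only on the law of $b$, such that for every list $y$,
\begin{equation}\label{eq:thin}
\E\Big|\sum_jy_jb_j\Big|\le\Delta(y)-\frac2m\Delta',\qquad\E|V|^2+\E|Y|^2\le C\Delta'^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The case $y'=0$ is trivial. Otherwise $W=Y-\E Y$ satisfies
\[
\E|W|\le\frac{2\Delta'}m,\qquad\E|W|^2\ge\frac{q^2}{2m},\qquad\E|W|^4\le\frac{q^2}m\Big(|y_2|^2+\frac{3q^2}m\Big).
\]
H\"older's inequality $(\E|W|^2)^3\le(\E|W|)^2\,\E|W|^4$ yields
\begin{equation}\label{eq:holder}
q^4\le32\Delta'^2\big(|y_2|^2+3q^2/m\big).
\end{equation}
In particular, $q\le8\Delta'$. Jensen's inequality gives $|\sum_{j\ge2}y_j|\le\Delta'$. These two bounds prove the second claim.

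For the first claim we use induction on the length of $y$. By \eqref{eq:Delta}, it suffices to prove
\begin{equation}\label{eq:goal}
\E|y_1b_1+V|\le|y_1|+(1-4/m)\Delta' .
\end{equation}
Put $c_1=(1-|\E b|)/(2b_{\max})$. If $q\le c_1\Delta'$, then
$\E|V|\le|\E b|\Delta'+b_{\max}q\le\frac12(1+|\E b|)\Delta'$.
This gives \eqref{eq:goal} when $m\ge8/(1-|\E b|)$.

If $q>c_1\Delta'$ and $m\ge192/c_1^2$, then \eqref{eq:holder} forces $|y_2|\ge c_1^2\Delta'/8$. Let $c_0=2-\max_{|z|=1}\E|b_1+zb_2|$. We have $c_0>0$, since equality in the triangle inequality would force $b$ to have constant phase. Splitting off from $y_1$ a part of modulus $|y_2|$ gives $\E|y_1b_1+y_2b_2|\le|y_1|+(1-c_0)|y_2|$. The induction hypothesis for $y''$, followed by \eqref{eq:Delta} for $y'$, now gives
\[
\E|y_1b_1+V|\le|y_1|+(1-c_0)|y_2|+\Delta(y'')\le|y_1|+\Big(1+\frac4m-\frac{c_0c_1^2}8\Big)\Delta' .
\]
This is \eqref{eq:goal} when $m\ge64/(c_0c_1^2)$.
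\end{IEEEproof}

Fix this $m$. Let $\mathcal G_\epsilon$ be the set of positive functions $g$ on $\mathbb R$ for which $\log g$ is $\epsilon$-Lipschitz. Define
\[
\varphi_g(x)=|x|\,g(\log|x|),\quad\varphi_g(0)=0,\qquad Tg(u)=\E\big[|b|\,g(u+\log|b|)\big].
\]
The operator $T$ averages translates. It therefore preserves $\mathcal G_\epsilon$ and is a contraction on $L^2(\mathbb R)$. Moreover, $\varphi_{Tg}(x)=\E\varphi_g(bx)$.

\begin{lemma}[Comparison]\label{lem:compare}
For all sufficiently small $\epsilon$, all $g\in\mathcal G_\epsilon$, and all lists $y$,
\[
\E\varphi_g\Big(\sum_jy_jb_j\Big)\le(1+C\epsilon^4)\,m\,\E\varphi_{Tg}\Big(\sum_jy_j\xi_j\Big).
\]
The constants depend only on the law of $b$.
\end{lemma}
\begin{IEEEproof}
Scaling $y$ amounts to translating $g$, so assume $|y_1|+\Delta'=1$ and $g(0)=1$. Write $\varphi_g(x)=|x|+d(|x|)$. For $\epsilon\le1/8$ and almost every $t>0$,
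\[
|d'(t)|\le\epsilon(1+|\log t|)e^{\epsilon|\log t|}\le C\epsilon\,(t^{-1/4}+t^{1/4}).
\]
Hence $|d(|x+z|)-d(|x|)|\le C\epsilon(|z|^{3/4}+|z|^{5/4})$ whenever $|x|\le b_{\max}$. The second-moment bound in \eqref{eq:thin}, together with $\Delta'\le1$, gives
\begin{align*}
\E\varphi_g(y_1b_1+V)&=\E|y_1b_1+V|+\E d(|y_1b|)+O(\epsilon\Delta'^{3/4}),\\
m\,\E\varphi_{Tg}\Big(\sum_jy_j\xi_j\Big)&=\E\varphi_g(y_1b+Yb)+(m-1)\E\varphi_g(Yb)\\
&=\Delta(y)+\E d(|y_1b|)+O(\epsilon\Delta'^{3/4}).
\end{align*}
By the first bound in \eqref{eq:thin}, the first quantity exceeds the second by at most
$C\epsilon\Delta'^{3/4}-2\Delta'/m\le C\epsilon^4$.
By \eqref{eq:Delta}, the second quantity is at least $1/2-C\epsilon\ge1/4$. The claim follows.
\end{IEEEproof}

\subsection{Upper Bound in (a)}
Condition on $\{A_i\}$, fix $\eta>0$, and set
\[
L=\log N,\quad\epsilon=L^{-2/3},\quad U=NL^{20},\quad R=\lceil L^4\rceil,\quad v=(\pi^2\tau^2/2-\eta)/L^2 .
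\]
For $g\in\mathcal G_\epsilon$, let $g^\circ$ be the continuous function that agrees with $g$ on $[0,\log U]$ and decays exponentially at rate $\epsilon$ outside. Then $g^\circ\in\mathcal G_\epsilon$ and $g^\circ\le g$.

\emph{Step 1: Contraction.} We show that, uniformly in $g$,
\begin{equation}\label{eq:contract}
\|Tg^\circ\|_2\le\Big(1-\frac{\pi^2\tau^2-o(1)}{2L^2}\Big)\|g^\circ\|_2 .
\end{equation}
Let $f$ equal $g^\circ$ on $[-L^{5/6},\log U+L^{5/6}]$ and vanish elsewhere. This interval has length $L'\sim L$, and $\|g^\circ-f\|_2\le e^{-L^{1/6}}\|g^\circ\|_2$. Let $\Theta$ be the difference of two independent copies of $\log|b|$ under the law $|b|\,d\P$. Then $\E\Theta^2=2\tau^2$, and the variance identity in $L^2(\mathbb R)$ reads
\[
\|f\|_2^2-\|Tf\|_2^2=\tfrac12\,\E\|f(\cdot+\Theta)-f\|_2^2 .
\]
A progression of spacing $|\Theta|>0$ meets the support of $f$ in at most $L'/|\Theta|+1$ points. The least eigenvalue of the Dirichlet second-difference matrix on $k$ points is $4\sin^2(\pi/(2k+2))$. Integrating over progressions, we find
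\[
\|f(\cdot+\Theta)-f\|_2^2\ge4\sin^2\Big(\frac{\pi|\Theta|}{2L'+4|\Theta|}\Big)\|f\|_2^2 .
\]
Fatou's lemma gives $\|Tf\|_2^2\le(1-(\pi^2\tau^2-o(1))/L^2)\|f\|_2^2$, and \eqref{eq:contract} follows.

\emph{Step 2: All linear combinations.} Let $\|\wt w_0\|_\infty\le1$ and $z_0=\wt w_0$. Define
\[
z_i'=e^vA_i^\T D_iz_{i-1},\qquad z_i=z_i'\,1\{\|z_i'\|_\infty\le U\}.
\]
Thus $z_i=e^{vi}\wt w_i$ until the level $U$ is exceeded, and $z_i=0$ from then on. Put
\[
S_i=\sup\big\{\E\varphi_g(a^\T z_i):\ \|a\|_1\le1,\ g\in\mathcal G_\epsilon,\ \|g\|_2\le1\big\}.
\]
Translations preserve $\mathcal G_\epsilon$ and the $L^2$ norm. For every deterministic $a$ and every $g\in\mathcal G_\epsilon\cap L^2$, it follows that
\begin{equation}\label{eq:homog}
\E\varphi_g(a^\T z_i)\le\|a\|_1\|g\|_2\,S_i .
\end{equation}
Also $\|g\|_2^2\ge g(u)^2/\epsilon$ for each $u$. The functions in the supremum are thus bounded by one, and $S_0\le1$.

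Take $a$ and $g$ as in the supremum. Since $|a^\T z_i|\le U$, we have $\varphi_g(a^\T z_i)\le1+\varphi_{g^\circ}(a^\T z_i')$. Moreover, $a^\T z_i'=\sum_ja_j'z_{j,i-1}b_j(i)$, where $a'=e^vA_ia$ has $\|a'\|_1\le e^v$. Apply Lemma~\ref{lem:compare} given $z_{i-1}$, and then \eqref{eq:homog} given the $\xi_j$:
\[
\E\varphi_{g^\circ}(a^\T z_i')\le(1+C\epsilon^4)\,m\,\E\Big[\sum_j|a_j'|\xi_j\Big]\,\|Tg^\circ\|_2\,S_{i-1}
\le(1+C\epsilon^4)\,e^v\,\|Tg^\circ\|_2\,S_{i-1}.
\]
Since $\epsilon^4=o(L^{-2})$, \eqref{eq:contract} makes the coefficient of $S_{i-1}$ at most one for large $N$. Hence $S_i\le S_{i-1}+1$, and $S_i\le i+1$.

\emph{Step 3: The growth rate.} For $g\equiv1$ we have $\|g^\circ\|_2\le L$. By \eqref{eq:homog}, $\E|z_{k,i}|\le1+L(i+1)$, so $\E|z_{k,i}'|\le CL^5$ for $i\le R$. A union bound shows that $U$ is exceeded by time $R$ with probability at most $CRNL^5/U\le CL^{-11}$.

The same argument applies to each successive block of $R$ iterations, given the past. Over a block, $\|\wt w\|_\infty$ is multiplied by at most $Ue^{-vR}$, except with conditional probability at most $CL^{-11}$. It is never multiplied by more than $b_{\max}^R$. By the martingale strong law, exceptional blocks have upper frequency at most $CL^{-11}$. Therefore
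\[
\gamma\le-v+\frac{\log U}R+CL^{-11}=-v+O(L^{-3})\quad\text{almost surely}.
\]
No estimate depends on $\{A_i\}$, and $\eta$ is arbitrary. This proves the upper bound.

\subsection{Lower Bound in (a)}
Let $R=\lceil\log^4N\rceil$ and $n=\lfloor(N-1)/R\rfloor$. We use the notation of Appendix~\ref{app:tools}, so that $L\sim\ell\sim\log N$. Take $c,\kappa$ from Lemma~\ref{lem:sub} for the law of $|b|$. Letting $t\to\infty$ in \eqref{eq:sub} shows that $\kappa\le1$. Define $\beta>0$, which is bounded in $N$, and the sequences $K_r,\delta_r$ by
\[
2^{-\beta}=(1-L^{-3})\kappa,\qquad K_r=2^{\lfloor r\beta\rfloor-\lfloor(r-1)\beta\rfloor},\qquad\delta_r=2^{\lfloor r\beta\rfloor-r\beta}\delta\in[\delta/2,\delta].
\]
Start from $z_0=\one$ and perform $R$ polling rounds, with $B_k$ distributed as $b$, $\rho=|b|$, and $K=K_r$ in round $r$. That round satisfies \eqref{eq:sub} with the pair $(c/K_r,K_r\kappa)$, and $\delta_r=(1-L^{-3})K_r\kappa\,\delta_{r-1}$.

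Let $s_r$ be the largest $s$ with $\Phi(z_r/s)\ge\delta_r$, so that $s_0=\delta^{-1/2}$. By Lemma~\ref{lem:round}(b), $s_r\ge cs_{r-1}/K_r$ for all $r\le R$, outside an event of probability at most $CL^{-10}$. In that case
\[
\|z_R\|_\infty\ge\sqrt{\delta_R}\,s_R\ge2^{-1/2}\big[(1-L^{-3})c\kappa\big]^R .
\]
In all cases $\log\|z_R\|_\infty\ge-\sum_r\zeta_r$. This sum has root mean square at most $CRL$ by Lemma~\ref{lem:round}(a). Cauchy--Schwarz on the exceptional event yields
\[
\E\log\|z_R\|_\infty\ge R\big[\log(c\kappa)-CL^{-3}\big].
\]

Let $Z=b_0\sum_ka_kz_{k,R}$, where $b_0$ is a further copy of $b$ and $a$ is an independent uniform probability vector. Each $a_k$ has density at most $n$ and is independent of the ratios among the other weights. By \eqref{eq:anti}, $\P(|a^\T z_R|\le t\|z_R\|_\infty\mid z_R)\le4nt$. Hence $\E\log|Z|\ge\E\log\|z_R\|_\infty-CL$. Fix a realization of all polled indices and all weights for which the expectation of $\log|Z|$ over the multipliers is at least this large.

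This realization defines a constant matrix $A$ on one hub and $R$ layers of $n$ agents. Layer 1 copies the hub, as do any leftover agents. Layer $r\ge2$ combines the values of layer $r-1$ with the weights of round $r$. The hub combines layer $R$ with the weights $a$. Every $R+1$ iterations, the intermediate error of the hub is multiplied by an independent copy of $Z$. Starting from $\wt w_0=\one$, the strong law and Lemma~\ref{lem:sub} give
\[
\gamma\ge\log(c\kappa)-CL^{-3}=-\frac{\pi^2\tau^2+o(1)}{2\log^2N}\quad\text{almost surely}.
\]

\subsection{Part (b)}
Now $b$ has constant phase, so assume $b>0$ and condition on $\{A_i\}$. Put $\bar b=N^{-1}\sum_kb_k(1)$ and $Z_i=N^{-1}\one^\T A_i^\T D_i\cdots A_1^\T D_1\one$. Then $\|\wt w_i\|_\infty\le NZ_i\|\wt w_0\|_\infty$. Evaluating from the left writes $Z_i$ as a product of factors $\sum_kp_k(t)b_k(t)$, where the probability vector $p(t)$ depends only on later multipliers. Concavity and symmetry give $\E Z_i^s\le(\E\bar b^s)^i$ for $0<s<1$. Thus $\gamma\le s^{-1}\log\E\bar b^s$ almost surely, and letting $s\downarrow0$ gives $\gamma\le\E\log\bar b$. Full averaging attains this value.

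Finally, $\E\log\bar b\le0$ by Jensen's inequality. For $x\ge1/2$ we have $\log x\ge(x-1)-(x-1)^2$. The event $\bar b<1/2$ has exponentially small probability by Hoeffding's inequality, and $\log\bar b\ge N^{-1}\sum_k\log b_k(1)$, whose second moment is bounded. Hence $\E\log\bar b\ge-C/N$.

\end{document}
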